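# Approaching the sparsity of the exact Basis Pursuit Denoising solution on noisy data, at a near-optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many decompositions and recompositions are needed to compute an approximate Basis Pursuit Denoising solution that is almost as sparse as the sparsest exact one. The dictionary is arbitrary, with operator norm at most 1, and the datum contains Gaussian noise of level $\sigma$. Let $s$ bound the expected sparsity of the exact solution and $a$ its mean amplitude. For the penalized model, a randomized first-order algorithm reaches expected error $\varepsilon^2s$, with at most $\delta s$ extra non-zero coefficients on average. For fixed $\delta$ it uses $a/\sqrt{\varepsilon\min(\varepsilon,\sigma)}$ decompositions and recompositions, up to logarithmic factors. For $\delta=1/100$ and small $\varepsilon/a$, $\sigma/a$, we prove a matching worst-case lower bound for all randomized algorithms that access the dictionary through these operations.

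AMS Classification: 90C25, 90C60, 65K05, 62J07
Keywords: Basis Pursuit, sparsity, proximal point, randomized rounding, lower bound

## 1 Introduction

### 1.1 Recollection on Basis Pursuit and its sparsity

Let $\Psi$ be an $N\times n$ matrix whose columns $\psi_i$ form a dictionary, scaled so that $\|\Psi\|\le1$. For a datum $v\in\mathbb R^N$, the non negative Basis Pursuit Denoising model [4, 12] has a constrained and a penalized form:

$$(D)\quad \min_{\lambda\ge0}\ \|\lambda\|_1\ \text{ subject to }\ \|v-\Psi\lambda\|\le\tau,$$

$$(D_\mu)\quad \min_{\lambda\ge0}\ f(\lambda)=\tfrac12\|v-\Psi\lambda\|^2+\mu\|\lambda\|_1 .$$

Here $\tau,\mu>0$. The signed model, or Lasso, is obtained by symmetrizing the dictionary. We call *product* one application of $\Psi$ (a recomposition) or of $\Psi^T$ (a decomposition).

Malgouyres and Zeng [12] solve $(D)$ by a proximal point method on its predual. They judge algorithms by three curves: the residual, the $l^1$ norm and the number $\|\lambda\|_0$ of non-zero coefficients, each plotted against the number of products. The third curve shows the largest difference between methods. In one of their experiments, the algorithm of [7] leaves every coefficient non-zero, whereas theirs falls below 2.8%. In the same units, a sparsest exact solution never exceeds 1.57%, since it has at most $N$ atoms.

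The first two curves are governed by standard convergence rates. The third is not, because a small error does not imply a small support. Known guarantees for it lose a large factor or involve constants that depend on the active set (see Section 3.3). We ask how many products are needed to reach the sparsity of the exact solution in a general dictionary.

Write $\operatorname{gap}(\lambda)=f(\lambda)-\min f$, and let $d(v)$ be the smallest number of non-zero coefficients in an exact solution of $(D_\mu)$. Throughout, $g$ is a standard Gaussian vector, and $c,C$ are positive absolute constants.

**Theorem 1.** *Let $v=v_0+\sigma g$ with $\sigma>0$, and fix $\mu>0$. Let $0<s\le n$, $0<\varepsilon\le a$ and $0<\delta\le1$. Assume that some exact solution $\lambda^*=\lambda^*(v)$ satisfies*

$$\mathbb E\,d(v)\le s,\qquad \mathbb E\|\lambda^*\|_1\le as,\qquad \mathbb E\|\lambda^*\|^2\le a^2s. \tag{1}$$

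*Given $\sigma,s,a,\varepsilon,\delta$, the algorithm of Table 2 returns $\hat\lambda\ge0$ such that*

$$\mathbb E\operatorname{gap}(\hat\lambda)\le\varepsilon^2s,\qquad \mathbb E\|\hat\lambda\|_0\le\mathbb E\,d(v)+\delta s. \tag{2}$$

*It uses at most*

$$C\,\delta^{-3/2}\log^{5/2}\!\Big(\frac{3na}{\delta\varepsilon s}\Big)\cdot k_*\quad\text{products, where}\quad k_*=\frac{a}{\sqrt{\varepsilon\min(\varepsilon,\sigma)}} .$$

With $s=\mathbb E\,d(v)$, the output has $(1+\delta)$ times the sparsity of the exact solution. No incoherence, restricted eigenvalue, uniqueness or complementarity assumption is made. The dimensions enter only through $\log(n/s)$.

The quantity $k_*$ cannot be improved.

**Theorem 2.** *Let $0<\varepsilon,\sigma\le ca$ and $\delta=1/100$. There are $N\le n\le k_*^C$, $\mu$ and $v_0$ with the following property, for $s=N\ge n/2$. Suppose that a randomized algorithm accesses $\Psi$ only through at most $k$ products, and achieves (2) whenever $\|\Psi\|\le1$ and (1) holds. Then $k\ge c\,k_*$.*

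*If $\sigma=0$ and $\varepsilon=ca$, the same statement holds for infinitely many $n$ with the conclusion $k\ge n^c$.*

Nesterov's method needs about $a/\varepsilon$ products to guarantee the first inequality of (2) alone. So, for fixed $\delta$, sparsity costs only logarithmic factors when $\sigma\ge\varepsilon$. When $\sigma<\varepsilon$, it costs a further factor $\sqrt{\varepsilon/\sigma}$, and without noise no dimension-free bound exists.

### 1.2 Sketch of the paper

Section 2 builds the algorithm. After recalling the predual (Section 2.1), we describe a random proximal step that halves the excess of the support over an effective dimension (Section 2.2). We then show that, for an accurate solution, this dimension is close to or below the sparsity of the exact solution at a slightly perturbed datum (Section 2.3). Iterating the step gives a rounding procedure that can follow any solver (Section 2.4). We apply it to $(D_\mu)$ in Section 2.5 and to $(D)$ in Section 2.6.

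Sections 3.1 and 3.2 prove Theorem 2, using one proposition whose proof is in the Appendix. Sections 3.3 and 3.4 discuss earlier work.

## 2 Building the algorithm

### 2.1 Predual formulation

Let $r(v)$ be the projection of $v$ onto the polyhedron $\{r:\langle r,\psi_i\rangle\le\mu\ \forall i\}$. Set

$$u(v)=v-r(v),\qquad c_i(v)=\mu-\langle r(v),\psi_i\rangle\ge0 .$$

The Kuhn–Tucker relations say that $\lambda\ge0$ is optimal if and only if $\Psi\lambda=u(v)$ and $\lambda_ic_i(v)=0$ for all $i$. Expanding the square in $f$ gives, for every $\lambda\ge0$,

$$\operatorname{gap}(\lambda)=\tfrac12\|\Psi\lambda-u(v)\|^2+\sum_i\lambda_ic_i(v). \tag{3}$$

The maps $r$ and $u$ are 1-Lipschitz.

Let $S=S(v)$ be the support of a sparsest solution, with ties broken in a fixed order. Its atoms are linearly independent. Indeed, a relation $\Psi h=0$ supported on $S$ has $\mu\sum h_i=\langle r,\Psi h\rangle=0$, and moving along $h$ would remove an atom at no cost. Let $P_S$ be the orthogonal projector on the span of these atoms. Then

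$$u(v)=P_Sv-\mu z_S,\qquad z_S=\Psi_S(\Psi_S^T\Psi_S)^{-1}\mathbf 1 . \tag{4}$$

We will use the following fact several times. If a Lipschitz map agrees with a smooth map on a measurable set, their derivatives agree almost everywhere on that set. Hence the Jacobian of $u$ is $P_{S(v)}$ almost everywhere, and $\operatorname{div}u=d$. This is the degrees of freedom formula of [6, 24].

For $\sigma'>0$, define the *smoothed sparsity*

$$d_{\sigma'}(v)=\mathbb E_g\,d(v+\sigma'g),$$

with $\mu$ held fixed. Stein's identity [23] states that $\mathbb E\langle g,H(v+\sigma'g)\rangle=\sigma'\,\mathbb E\operatorname{div}H(v+\sigma'g)$ for Lipschitz $H$. Let $\Delta u$ and $\Delta r$ be the increments of $u$ and $r$ from $v$ to $v+\sigma'g$. Since $\Delta u+\Delta r=\sigma'g$, we obtain

$$\mathbb E_g\|\Delta u\|^2+\mathbb E_g\langle\Delta u,\Delta r\rangle=\sigma'^2d_{\sigma'}(v). \tag{5}$$

Moreover $\langle\Delta u,\Delta r\rangle\ge0$, because $r$ is a projection onto a convex set.

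### 2.2 A stabilized rounding step

For a matrix $A$ and $t>0$, the *effective dimension* is

$$\dim_t(A)=\operatorname{tr}\big(AA^T(AA^T+t^2I)^{-1}\big).$$

It does not increase when columns are removed.

The step in Table 1 has parameters $t,M>0$ and $0<\alpha\le1$. It uses the threshold $\eta=\min(1/2,\,t/(2M))$.

> **Input:** $\lambda\ge0$, with support of size $m$. All vectors below are indexed by this support.
>
> 1. Set $\omega_i=\min(\lambda_i,M)$ and $A=\Psi\operatorname{diag}(\omega)$. Draw $\xi$ uniformly in $[-1/\alpha,1/\alpha]^m$.
> 2. Starting from 0, run $\lceil(1+M/t)\log(2/(\alpha\eta)^2)\rceil$ accelerated projected gradient iterations on
> $$\min_{x\in[-1,1]^m}\ F(x)=\tfrac12\|Ax\|^2+\tfrac{t^2}2\|x-\xi\|^2 .$$
> Call the result $\tilde x$.
> 3. Set $\hat x_i=\operatorname{sign}(\tilde x_i)$ if $|\tilde x_i|\ge1-\eta$, and $\hat x_i=\tilde x_i$ otherwise.
> 4. Draw one fair sign $\epsilon$ and return $\lambda'_i=\lambda_i+\epsilon\,\omega_i\hat x_i$.

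TAB. 1 – The rounding step.

**Proposition 1.** *The output satisfies $\lambda'\ge0$, $\mathbb E\lambda'=\lambda$, $\|\Psi(\lambda'-\lambda)\|^2\le4t^2m/\alpha$, and*

$$\mathbb E\|\lambda'\|_0\le\tfrac12\Big(m+\dim_t(A)+2\alpha m+\frac{\|\lambda\|_1}{M}\Big).$$

*Proof.* The first two claims are immediate. Let $x^*$ minimize $F$ on the cube. Testing its optimality condition at 0 gives

$$\|Ax^*\|^2\le t^2\langle\xi,x^*\rangle\le t^2m/\alpha .$$

The function $F$ is $t^2$-strongly convex, and its gradient is $(M^2+t^2)$-Lipschitz. By [2, Th. 10.42], its error after $k$ accelerated iterations is at most

$$\Big(1-\frac{t}{\sqrt{M^2+t^2}}\Big)^k\Big(F(0)-F(x^*)+\frac{t^2}2\|x^*\|^2\Big).$$

The last factor is at most $t^2\langle\xi,x^*\rangle\le t^2m/\alpha$. Our choice of $k$ therefore gives $\|\tilde x-x^*\|^2\le\alpha\eta^2m$. It follows that $\|\hat x-x^*\|\le2\eta\sqrt m$. Since $\|A\|\le M$, we get $\|A\hat x\|\le2t\sqrt{m/\alpha}$, which is the third claim.

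Let $\Phi=\{i:|x_i^*|<1\}$. The map $\xi\mapsto x^*$ is a proximal map, so it is Lipschitz. Fix $\Phi$ and the signs of the other coordinates. On the corresponding set of $\xi$, the map is affine, with linear part $t^2(A_\Phi^TA_\Phi+t^2I)^{-1}$ on $\Phi$ and zero elsewhere. Thus, almost everywhere,

$$\operatorname{div}_\xi x^*=|\Phi|-\dim_t(A_\Phi)\ge|\Phi|-\dim_t(A).$$

On the other hand, $x_i^*$ stays in an interval of length 2 while $\xi_i$ crosses an interval of length $2/\alpha$. Hence $\mathbb E\,\partial x_i^*/\partial\xi_i\le\alpha$, and

$$\mathbb E|\Phi|\le\dim_t(A)+\alpha m .$$

If $i\notin\Phi$ and $|\hat x_i|<1$, then $|\tilde x_i-x_i^*|>\eta$. There are at most $\alpha m$ such indices. At most $\|\lambda\|_1/M$ indices have $\lambda_i>M$. Every remaining index outside $\Phi$ has $|\hat x_i|=1$ and $\omega_i=\lambda_i$, so it is cancelled with probability $1/2$. □

### 2.3 Bounding the effective dimension

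The next proposition links the effective dimension to the exact solution. It holds for every datum. The Gaussian perturbation is used only in the analysis.

**Proposition 2.** *Fix $v$, $\mu$, $\sigma'>0$ and $T\ge0$. There is a vector $\varphi\ge0$ such that, for all $\omega,\lambda\in\mathbb R^n_+$ and all $t>0$,*

$$\dim_t\big(\Psi\operatorname{diag}(\omega)\big)\le d_{\sigma'}(v)+\frac{\langle\omega,\varphi\rangle}{2t}, \tag{6}$$

$$\langle\lambda,\varphi\rangle\le(T+1)\Big(\frac{\operatorname{gap}(\lambda)}{\sigma'}+\sigma'd_{\sigma'}(v)\Big)+e^{-T^2/4}\|\lambda\|_1 . \tag{7}$$

*Proof.* Put $v'=v+\sigma'g$ and $\bar c_i=\mathbb E\,c_i(v')$. We take

$$\varphi_i=(T+1)\bar c_i/\sigma'+e^{-T^2/4}.$$

Let $A=\Psi\operatorname{diag}(\omega)$ and $R=A(A^TA+t^2I)^{-1}A^T$, so that $0\preceq R\preceq I$ and $\operatorname{tr}R=\dim_t(A)$. The Jacobian of $r$ at $v'$ is $I-P_{S(v')}$. By Stein's identity,

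$$\operatorname{tr}R=\mathbb E\operatorname{tr}(RP_{S(v')})+\mathbb E\operatorname{tr}\big(R(I-P_{S(v')})\big)\le d_{\sigma'}(v)+\frac1{\sigma'}\mathbb E\langle g,R\,r(v')\rangle .$$

Let $\zeta=(A^TA+t^2I)^{-1}A^Tg$. Each $\zeta_i$ is a centered Gaussian variable with standard deviation at most $1/(2t)$. As $\langle\psi_i,r\rangle=\mu-c_i$, we have

$$\mathbb E\langle g,R\,r(v')\rangle=-\sum_i\omega_i\,\mathbb E[\zeta_ic_i(v')].$$

The function $c_i$ is non negative and 1-Lipschitz. The Gaussian Poincaré inequality gives $\|c_i(v')\|_{L^2}\le\bar c_i+\sigma'$. Any standard normal variable $Z$ satisfies $\|(Z-T)_+\|_{L^2}\le e^{-T^2/4}$, and so

$$\mathbb E[Zc_i(v')]\le T\bar c_i+e^{-T^2/4}(\bar c_i+\sigma')\le\sigma'\varphi_i .$$

Applying this to the standardized $-\zeta_i$ proves (6).

For (7), write $u=u(v)$. Then

$$\sum_i\lambda_ic_i(v')=\sum_i\lambda_ic_i(v)-\langle\Psi\lambda-u,\Delta r\rangle-\langle u,\Delta r\rangle .$$

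The projection inequality at $v'$ reads $\langle u+\Delta u,\Delta r\rangle\ge0$. Hence $-\langle u,\Delta r\rangle\le\langle\Delta u,\Delta r\rangle$. Since $\mathbb E\Delta r=-\mathbb E\Delta u$, the middle term has expectation at most $\frac12\|\Psi\lambda-u\|^2+\frac12\mathbb E\|\Delta u\|^2$. By (3) and (5),

$$\sum_i\lambda_i\bar c_i\le\operatorname{gap}(\lambda)+\sigma'^2d_{\sigma'}(v),$$

which gives (7). □

The bound (6) is linear in the coefficients, and the step of Table 1 is unbiased. The bound is therefore preserved on average when the step is repeated.

### 2.4 The rounding procedure

Let $s>0$, $0<\varepsilon\le a$ and $0<\delta\le1$. Let $J\ge1$ be the least integer with $(3/4)^Jn\le\delta s/2$, and set

$$\alpha=\frac\delta{16},\qquad\beta=\sqrt{\frac{\alpha^3}J},\qquad T=2\sqrt{\log\frac{3a}{\beta\varepsilon}},\qquad\kappa=\frac{\beta}{3(T+1)} .$$

The procedure $\mathrm{Round}(s,a,\varepsilon,\delta)$ starts from $\lambda^0=\lambda$. For $j=0,\dots,J-1$, it obtains $\lambda^{j+1}$ from $\lambda^j$ by Table 1, with parameters $\alpha$ and

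$$M_j=\frac{as}{\alpha m_j},\qquad t_j=\varepsilon\sqrt{\frac{\alpha s}{4Jm_j}},\qquad\text{where } m_j=2s+(3/4)^jn .$$

It returns $\hat\lambda=\lambda^J$. Since $M_j/t_j\le\sqrt2\,a/(\beta\varepsilon)$, the number of products is at most

$$C\,J\,\frac a{\beta\varepsilon}\log\frac{a}{\beta\varepsilon}. \tag{8}$$

**Proposition 3.** *Let $v,\mu,\lambda$ be fixed or jointly random, with $\lambda\ge0$. Suppose that, for some constant $0<\sigma'\le\kappa\varepsilon$,*

$$\mathbb E\,d_{\sigma'}(v)\le s,\qquad\mathbb E\|\lambda\|_1\le as,\qquad\mathbb E\operatorname{gap}(\lambda)\le\kappa\sigma'\varepsilon s .$$

*Then $\hat\lambda\ge0$, $\mathbb E[\hat\lambda\mid v,\mu,\lambda]=\lambda$, and*

$$\mathbb E\|\Psi(\hat\lambda-\lambda)\|^2\le\varepsilon^2s,\qquad\mathbb E\|\hat\lambda\|_0\le\mathbb E\,d_{\sigma'}(v)+\delta s .$$

*Proof.* Given $(v,\mu,\lambda)$, the sequence $(\lambda^j)$ is a non negative martingale. So $\mathbb E\|\lambda^j\|_1\le as$ and, by (7),

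$$\mathbb E\langle\lambda^j,\varphi\rangle=\mathbb E\langle\lambda,\varphi\rangle\le2(T+1)\kappa\varepsilon s+\tfrac13\beta\varepsilon s=\beta\varepsilon s\le2\alpha t_jm_j .$$

The last inequality uses $m_j\ge2s$.

Put $n_j=\mathbb E\|\lambda^j\|_0$ and $D'=\mathbb E\,d_{\sigma'}(v)$. We combine Proposition 1 with (6), noting that $\omega\le\lambda^j$. If $n_j\le m_j$, this gives

$$n_{j+1}\le\tfrac12(n_j+D')+2\alpha m_j .$$

By induction,

$$n_j\le D'+8\alpha s+(3/4)^jn\le m_j .$$

At $j=J$, this is the bound on the support. Finally, martingale increments are orthogonal, so

$$\mathbb E\|\Psi(\hat\lambda-\lambda)\|^2\le\sum_{j<J}4t_j^2m_j/\alpha=\varepsilon^2s.\qquad\square$$

### 2.5 Nesterov version of the algorithm

When the datum is already noisy, a smaller additional noise hardly increases the expected sparsity.

**Proposition 4.** *Let $v=v_0+\sigma g$, with $\mu$ fixed and $\mathbb E\,d(v)\le s\le n$. Put $\ell=\log(en/s)$. If $0<\delta\le1$ and $0<\sigma'\le\delta\sigma/(14\sqrt\ell)$, then*

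$$\mathbb E\,d_{\sigma'}(v)\le\mathbb E\,d(v)+\delta s/2 .$$

*Proof.* Write $D=\mathbb E\,d(v)$, $D'=\mathbb E\,d_{\sigma'}(v)$ and $X=\max(D',s)$. Let $g'$ be an independent Gaussian vector, and let $H=u(v+\sigma'g')-u(v)$. Stein's identity in the variable $g$ gives

$$D'-D=\mathbb E\langle g,H\rangle/\sigma. \tag{9}$$

By (5), $\mathbb E\|H\|^2\le\sigma'^2X$. Moreover, $H$ lies in the span of the atoms of $I=S(v)\cup S(v+\sigma'g')$, and $\mathbb E|I|\le2X$.

For a fixed set $I'$, we have $\mathbb E\exp(\|P_{I'}g\|^2/4)\le2^{|I'|/2}$. Summing over all $I'$ gives

$$\mathbb E\Big[\Big(\frac{s}{\sqrt2\,n}\Big)^{|I|}e^{\|P_Ig\|^2/4}\Big]\le\Big(1+\frac sn\Big)^n\le e^s .$$

By Jensen's inequality, $\mathbb E\|P_Ig\|^2\le4s+8X\ell\le12X\ell$. The Cauchy–Schwarz inequality now bounds the right side of (9) by $\delta X/4$.

For use in Section 2.6, we conclude from the weaker inequality

$$D'\le D+\delta X/4+\delta s/8. \tag{10}$$

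It implies $X\le3s/2$, and then $D'\le D+\delta s/2$. □

> Let $\kappa$ be the constant of $\mathrm{Round}(2s,a,\varepsilon/2,\delta/4)$. Set
> $$\sigma'=\min\Big(\frac{\kappa\varepsilon}2,\ \frac{\delta\sigma}{14\sqrt\ell}\Big),\qquad\gamma=\kappa\sigma'\varepsilon s,\qquad\nu=\frac\gamma{2as}.$$
>
> 1. Starting from 0, run $k=\lceil2a\sqrt{s/\gamma}\rceil$ iterations of FISTA [3] with step 1 on $(D_{\mu+\nu})$. Call the result $\lambda$.
> 2. Apply $\mathrm{Round}(2s,a,\varepsilon/2,\delta/4)$ to $\lambda$.

TAB. 2 – The complete algorithm.

*Proof of Theorem 1.* After $k$ iterations, the objective of FISTA exceeds its value at any point $x\ge0$ by at most $2\|x\|^2/k^2$. This is [3, Th. 4.4], whose proof with a constant step does not use the optimality of $x$. Taking $x=\lambda^*$ gives

$$\mathbb E\operatorname{gap}(\lambda)+\nu\,\mathbb E\|\lambda\|_1\le\nu as+2a^2s/k^2\le\gamma .$$

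Thus $\mathbb E\operatorname{gap}(\lambda)\le\gamma$ and $\mathbb E\|\lambda\|_1\le2as$. Proposition 4 gives $\mathbb E\,d_{\sigma'}(v)\le\mathbb E\,d(v)+\delta s/2\le2s$.

Proposition 3 therefore applies, and yields the second inequality of (2). Since $f$ is quadratic on $\mathbb R^n_+$ and the rounding is unbiased,

$$\mathbb E\operatorname{gap}(\hat\lambda)=\mathbb E\operatorname{gap}(\lambda)+\tfrac12\mathbb E\|\Psi(\hat\lambda-\lambda)\|^2\le\gamma+\varepsilon^2s/4\le\varepsilon^2s .$$

It remains to count the products. Let $\Lambda=\log(3na/(\delta\varepsilon s))$. The quantities $J$, $\ell$ and $T^2$ are all $O(\Lambda)$. Hence $\kappa\ge c\delta^{3/2}/\Lambda$ and $\sigma'\ge c\delta^{3/2}\min(\varepsilon,\sigma)/\Lambda$. Step 1 costs $O(\delta^{-3/2}\Lambda k_*)$ products. By (8), Step 2 costs $O(\delta^{-3/2}\Lambda^{5/2}a/\varepsilon)$. □

Each iteration needs only $O(n+N)$ operations and memory in addition to its two products.

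### 2.6 Constrained version of the algorithm

As in [12], assume here that the polytope $\{w:\langle w,\psi_i\rangle\le1\ \forall i\}$ is bounded. Let $\rho\ge1$ be the largest norm of its points. We now write $r(v;\mu)$ and $u(v;\mu)$ to show the dependence on $\mu$.

Let $\mu(v)$ be the least $\mu\ge0$ such that $\|r(v;\mu)\|=\min(\tau,\|v\|)$. For $v\neq0$ it is positive, and $(D)$ has the same solutions as $(D_{\mu(v)})$. In this section, $d$, $d_{\sigma'}$ and the gap are computed with this multiplier. If $\|v\|>\tau$, the gap of a feasible point is at most $\mu(v)$ times its excess $l^1$ norm.

**Proposition 5.** *Let $v=v_0+\sigma g$, and take the parameters of Table 2. Assume that*

$$\mathbb E\,d(v)\le s,\qquad\rho^2\,\mathbb E\frac1{\max(1,d(v))}\le\frac{\delta s}8 .$$

*Let $\lambda$ be feasible for $(D)$, with $\mathbb E\operatorname{gap}(\lambda)\le\gamma$ and $\mathbb E\|\lambda\|_1\le2as$. Then Step 2 of Table 2, applied to $\lambda$, gives*

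$$\mathbb E\|\hat\lambda\|_1=\mathbb E\|\lambda\|_1,\qquad\mathbb E\|v-\Psi\hat\lambda\|^2\le\tau^2+\varepsilon^2s,\qquad\mathbb E\|\hat\lambda\|_0\le\mathbb E\,d(v)+\delta s .$$

*Proof.* By Proposition 3, it is enough to establish (10).

We first check that Stein's identity applies. We have $\Psi_S^Tz_S=\mathbf 1$ and $\mu z_S=P_Sr$. So $|S|\le\|z_S\|^2\le\rho^2$ whenever $S$ is the support selected in Section 2.1. By (4), $u$ is piecewise affine and $\rho$-Lipschitz in $\mu$, and

$$\|r\|^2=\|(I-P_S)v\|^2+\mu^2\|z_S\|^2. \tag{11}$$

As long as $S\ne\emptyset$, the slope of $\mu\mapsto\|r\|$ is thus $\mu\|z_S\|^2/\|r\|\ge1/\rho$. Both $\|r\|$ and $\min(\tau,\|v\|)$ are 1-Lipschitz in $v$, so $\mu(v)$ is $2\rho$-Lipschitz.

For $\|v\|>\tau$, we solve (11) for $\mu$ with $\|r\|=\tau$. Almost everywhere, $\nabla\mu$ is then orthogonal to $z_{S(v)}$, and $\|\nabla\mu\|\le\tau/(\mu|S|)\le\rho/d(v)$. For $\|v\|<\tau$, we have $S=\emptyset$ and $\mu(v)=\max_i\langle v,\psi_i\rangle$, so $\|\nabla\mu\|\le1$.

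Now repeat the proof of Proposition 4 with

$$H=u(v+\sigma'g';\mu(v))-u(v;\mu(v)).$$

By (4), its divergence acquires one extra term, $-\langle z_{S'},\nabla\mu\rangle$, where $S'$ is the support at the perturbed datum. This term is at most $\rho^2/\max(1,d(v))$ in absolute value. The other estimates are unchanged, and (10) follows. □

For a symmetric dictionary with $\Psi\Psi^T=I$, we have $\rho^2\le n$. This includes the translation invariant cosine dictionary of [12], after scaling. The additional assumption then holds as soon as $d(v)$ is well above $\sqrt{n/\delta}$ with high enough probability.

## 3 Optimality and comparison

The notation for the construction below is local to this section and the Appendix.

### 3.1 Description of the hard dictionaries

The dictionary will have many dense approximate solutions. They are indexed by a subspace of dimension $m$, and only one hidden direction $\theta$ of that subspace leads to a sparse one. The exact solution is pulled in this direction through a chain of $K$ rotations. An algorithm must traverse the whole chain to find $\theta$.

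Let $K$ be a large integer, and set

$$m=K^{20},\qquad p=K^{30},\qquad\nu=p^{-1/2},\qquad\chi=\sqrt{1-\nu^2}.$$

Let $U_1,\dots,U_K$ be independent Haar orthogonal $m\times m$ matrices. Fix a unit vector $e\in\mathbb R^m$, and set

$$\theta_K=e,\qquad\theta_{j-1}=U_j^T\theta_j,\qquad\theta=\theta_0 .$$

Independently, draw $b$ uniformly in $\{\pm1\}^p$, a standard Gaussian vector $g'\in\mathbb R^p$, and a standard Gaussian $p\times m$ matrix $G'$. Define

$$z=\chi b+\nu g',\qquad G=z\theta^T+G'(I-\theta\theta^T),\qquad W=G/\sqrt p .$$

In one *round*, an algorithm may apply each of $G,G^T,U_j,U_j^T$ $(1\le j\le K)$ to one vector. These vectors are chosen from the results of earlier rounds.

**Proposition 6.** *After fewer than $K$ rounds, a randomized algorithm outputs a vector $x\ne0$ with $|\langle x,\theta\rangle|\ge\|x\|/2$ with probability $o(1)$ as $K\to\infty$, uniformly over algorithms.*

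The proof is in the Appendix.

For a parameter $h>0$, define a square matrix $B$, acting on $y\in\mathbb R^p$ and $x=(x_0,\dots,x_K)\in(\mathbb R^m)^{K+1}$, by

$$B(y,x)=\big(h(y-Wx_0),\ \ x_1-K^{-1/2}U_1x_0,\ \ x_2-U_2x_1,\ \dots,\ x_K-U_Kx_{K-1},\ \ x_K\big).$$

The dictionary consists of the columns of $B$ and the opposites of its $x$-columns. Thus $N=p+(K+1)m$ and $n=p+2(K+1)m$. One product can be simulated in one round.

We take $\mu=K^{-2}$. Problem $(D_\mu)$ then amounts to

$$\min_{y\ge0,\ x}\ \tfrac12\|v-B(y,x)\|^2+\mu\|y\|_1+\mu\|x\|_1 . \tag{12}$$

Suppose that $1/K\le h\le1$, $\|W\|\le2$ and $h\|W\|\le1$. Since $B$ is block bidiagonal, $\|\Psi\|\le3$. Back substitution shows that if $\|B(y,x)\|=1$, then

$$\|x_j\|\le\sqrt{K+1}\ \ (j\ge1),\qquad\|x_0\|\le\sqrt{K(K+1)},\qquad\|y\|\le4K .$$

Hence $\|B^{-1}\|\le5K$.

### 3.2 Proof of Theorem 2

It is enough to treat $\|\Psi\|\le3$, with $a$ a large absolute constant and $\varepsilon,\sigma$ sufficiently small. Indeed, dividing $\Psi$ and $\mu$ by 3 only multiplies the coefficients by 3. The statement is also invariant under a common scaling of $v_0,\mu,a,\varepsilon,\sigma$. With $s=N$, the condition $\mathbb E\,d(v)\le s$ is automatic, and the $l^1$ bound in (1) follows from the $l^2$ bound up to a constant.

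**First case: $\sigma\le\varepsilon$.** Set $h=10^4\varepsilon$ and $K=\lfloor(5h\sigma)^{-1/2}\rfloor$. Then $K$ is of order $k_*$, and

$$5h\sigma\le\mu\le h^2/4. \tag{13}$$

If $\sigma=0$, every large $K$ satisfies (13), and the same proof gives the last assertion of the theorem.

With probability $1-o(1)$, the dictionary has the following properties.

- We have $\|W\|\le2$, $\|z-b\|\le2$ and $\|W^Tz-\sqrt p\,\theta\|\le3\sqrt m$.
- At most $0.51p$ entries of $b$ equal 1.
- For every $x\in\mathbb R^m$, the fraction of indices $i$ with $|1+(Gx)_i|\le0.01$ is within $0.01$ of the probability of this event given $\theta$.

The last property is the uniform law of large numbers [25, Th. 8.3.23]. Given $\theta$, the rows of $G$ are independent and identically distributed. Slabs in $\mathbb R^m$ have VC dimension $O(m)$, so the expected maximal deviation is $O(\sqrt{m/p})$. We fix a dictionary with these properties.

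*The exact solution.* Put $\vartheta=1+\mu/h^2\in[1,5/4]$ and $t=\mu\sqrt{pK}$. Take

$$v_0=\big(h\mathbf 1,\,0,\dots,0,\ (\vartheta\sqrt{p/K}+(K+1)t)\,e\big).$$

This vector does not depend on the random dictionary. Consider the point

$$\bar y=\mathbf 1+b,\qquad\bar x_0=\vartheta\sqrt p\,\theta,\qquad\bar x_j=(\vartheta\sqrt{p/K}+jt)\theta_j\quad(j\ge1).$$

Its norm is $O(\sqrt p)$, and its residual is

$$\bar r=v_0-B(\bar y,\bar x)=\big(\tfrac\mu hz+h(z-b),\ -t\theta_1,\dots,-t\theta_K,\ t\theta_K\big).$$

The blocks of $B^T\bar r$ are as follows.

- The $y$-block is $\mu b$, up to an error of norm $O(1)$.
- The $x_0$-block is $\mu(\sqrt p\,\theta-W^Tz)-h^2W^T(z-b)$, of norm $O(\sqrt m)$.
- The other blocks vanish.

The vector $\mu b$ is a subgradient at $\bar y$ of $\mu\|y\|_1$ restricted to $y\ge0$. The subgradients of $\mu\|x\|_1$ have norm $O(\sqrt m)$. Hence, for the datum $v_0$, the objective (12) has a subgradient of norm $O(\sqrt m)$ at $(\bar y,\bar x)$. By strong convexity, its minimizer is within $O(K^2\sqrt m)=O(K^{-3}\sqrt p)$ of this point.

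The noise moves $u$ and $r$ by at most $\sigma\|g\|$. It therefore moves the minimizer by at most $5K\sigma\|g\|\le\|g\|/2$, by (13). This proves (1).

Let $r_0(v)$ be the first block of $r(v)$. If $b_i=-1$ and $y_i^*>0$, then $r_0(v)_i=\mu/h$, which differs from $\mu b_i/h$ by $2\mu/h$. The expected number of such indices is at most

$$\Big(\frac h{2\mu}\Big)^2\mathbb E\Big\|r_0(v)-\frac\mu hb\Big\|^2\le\Big(\frac h{2\mu}\Big)^2\big(2\sigma^2N+O(K^{-6}p)\big)\le0.02N+O(p/K^2).$$

Thus $\mathbb E\,d(v)\le0.54p$ for large $K$.

*A sparse output reveals $\theta$.* Suppose that (2) holds. By Markov's inequality, with probability at least $0.1$ we have simultaneously

$$\|\hat\lambda\|_0\le0.7p,\qquad\operatorname{gap}(\hat\lambda)\le11\varepsilon^2p,\qquad\|g\|\le2\sqrt p .$$

Let $(\hat y,\hat x)$ be the signed coefficients of $\hat\lambda$. By (3),

$$\|B(\hat y,\hat x)-B(\bar y,\bar x)\|\le(5\varepsilon+2\sigma+O(K^{-3}))\sqrt p .$$

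Write $\hat x_0=\sqrt p\,(\alpha\theta+x')$ with $x'\perp\theta$, and put $\alpha'=\alpha-(\vartheta-1)$. Dividing the first block by $h$ gives

$$\|\hat y-\mathbf 1-G(\alpha'\theta+x')\|\le10^{-3}\sqrt p .$$

At least $0.3p$ entries of $\hat y$ vanish, and at most $0.01p$ entries of the error exceed $0.01$ in absolute value. By the third property of the dictionary,

$$\mathbb P\big(|1+\alpha'\chi\epsilon+\varsigma Z|\le0.01\big)\ge0.28,\qquad\varsigma^2=\alpha'^2\nu^2+\|x'\|^2,$$

where $\epsilon$ is a fair sign and $Z$ is an independent standard normal variable.

The bound on the Gaussian density forces $\varsigma\le0.03$. Chebyshev's inequality then forces $|\alpha'|\ge1/2$. So $|\alpha|\ge1/4$ and $\|x'\|\le0.03$. Hence $\hat x_0\neq0$ and $|\langle\hat x_0,\theta\rangle|\ge\|\hat x_0\|/2$.

The datum is independent of the dictionary, so it can be regarded as part of the algorithm's randomness. Proposition 6 gives $k\ge K$.

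**Second case: $\sigma>\varepsilon$.** Replace $W$ by 0, and take

$$h=1,\qquad K=\lfloor1/(100\varepsilon)\rfloor,\qquad v_0=(\mathbf 1,0,\dots,0,\sqrt{p/K}\,e).$$

Problem (12) splits, and $y^*$ has mean square norm $O(p)$. The point $\bar x_0=\sqrt p\,\theta$, $\bar x_j=\sqrt{p/K}\,\theta_j$ has zero residual for $v_0$. The $x$-problem involves only $(K+1)m$ noise coordinates. As above, $x^*$ is therefore within $O(K^2\sqrt m)=o(\sqrt p)$ of $\bar x$ in mean square, and (1) holds.

With probability at least $0.9$, the gap is at most $11\varepsilon^2p$, and then

$$\|\hat x-x^*\|\le5K\varepsilon\sqrt{22p}\le0.24\sqrt p .$$

So $\|\hat x_0-\sqrt p\,\theta\|\le0.3\sqrt p$ with probability at least $0.8$. Proposition 6 again gives $k\ge K$. □

### 3.3 Existing algorithms and related ideas

Three kinds of results address the sparsity of an approximate solution.

The first kind is finite identification. Proximal gradient methods eventually find the active set under a non-degeneracy condition [11], and the number of iterations can be bounded in terms of strong convexity and the smallest dual slack [15]. These quantities can be arbitrarily small under (1).

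The second kind is Maurey's sampling argument [17] and its algorithmic versions [13, 20]. They hold in any dictionary. For an error $\varepsilon^2s$ and an $l^1$ norm $as$, they use about $(a/\varepsilon)^2s$ atoms.

The third kind uses greedy or thresholding methods, which obtain a support of size $s$ times a restricted condition number, possibly with a logarithmic factor [1, 20]. This number is infinite if a small set of atoms is linearly dependent.

Recent work sharpens the number of products needed for $l^1$-constrained quadratic problems [16] and for games on the simplex [9, 10, 26]. It uses another normalization and concerns the objective value, not the size of the support relative to the exact solution.

Several of our tools have known origins. The identity $\operatorname{div}u=d$ is from [6, 24], and Stein's method is used in [27] to study the fluctuations of the Lasso support. Rounding by projecting a random point is Rothvoss's idea for partial coloring [19]. Its implementation by approximate regularized solves appears in [8]. Carathéodory-type reductions controlled by a spectrum appear in [18].

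The lower bound combines a chain in the manner of [14] with a sparse vector planted in a random subspace, as in [22]. The Appendix uses likelihood ratios as in [21], and a simulation argument related to [5].

### 3.4 Comparison of the guarantees

To our knowledge, Theorem 1 is the first rate for reaching the sparsity of the exact solution, up to a factor $1+\delta$, that involves no conditioning of the dictionary or of its active sets. On noisy data, it replaces Maurey's factor $(a/\varepsilon)^2$ by $1+\delta$. The main new step is Proposition 2. Theorem 2 shows that the resulting dependence on accuracy and noise is the right one.

The guarantees hold in expectation and concern the size of the support, not its location. We do not claim that the dependence on $\delta$ is optimal. For $(D)$, Proposition 5 bounds the cost of the rounding only, and takes the accurate feasible point as given. The lower bound concerns dictionaries accessed through products, so it does not exclude faster methods for one explicit dictionary.

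## Appendix: proof of Proposition 6

Let $\mathbb P_0$ be the law under which $G$ is a standard Gaussian matrix independent of the $U_j$. We first bound what can be learned under $\mathbb P_0$, and then change measure.

**Stage 1: the chain.** Regard $U_j$ as a map from a copy of $\mathbb R^m$, called layer $j-1$, to layer $j$. Let $\mathcal K_j$ be the span of the vectors submitted or received so far in layer $j$. Initially $\mathcal K_K=\mathbb Re$, and the other spaces are zero. The inputs of $G$, the outputs of $G^T$ and the final output belong to layer 0. Put

$$\Omega=\|P_{\mathcal K_0}\theta\|.$$

Under $\mathbb P_0$, we may give $G$ to the algorithm in advance. The outputs of $G^T$ then count as vectors chosen by the algorithm, which chooses at most $q=2K^2$ vectors in all.

Write $U_j=V_jV_{j-1}^T$ with $V_0,\dots,V_K$ independent Haar matrices. Then $\theta=V_0\theta^\circ$, where $\theta^\circ=V_K^Te$. We sample each $V_j^T$ only on $\mathcal K_j$, as this space grows. Given what has been sampled, the $V_j$ remain independent and uniform among their possible extensions. The spaces $V_j^T\mathcal K_j$ grow in two ways.

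- The algorithm chooses a vector outside $\mathcal K_j$. Its component orthogonal to $\mathcal K_j$ is sent by $V_j^T$ in a uniform direction of $(V_j^T\mathcal K_j)^\perp$. We generate this direction by projecting a fresh Gaussian vector. The space $V_j^T\mathcal K_j$ gains this Gaussian vector.
- The algorithm receives $U_jx=V_j(V_{j-1}^Tx)$, or a transposed answer. The space of the receiving layer gains a vector from the space of an adjacent layer.

In each round, all choices precede all answers. So $\theta^\circ$ advances by at most one layer per round, and does not reach layer 0. It follows that $V_0^T\mathcal K_0$ is contained in the span of $q$ independent Gaussian vectors that are independent of $\theta^\circ$.

Thus $\Omega^2$ is bounded by a variable $Y$ with law $\mathrm{Beta}(q/2,(m-q)/2)$. The product of $Y$ with an independent chi-square variable with $m$ degrees of freedom is a chi-square variable with $q$ degrees of freedom. By Jensen's inequality,

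$$\mathbb E_0\,e^{m\Omega^2/4}\le2^{q/2}=2^{K^2}. \tag{14}$$

This bound also holds if the algorithm is stopped early.

**Stage 2: the likelihood ratio.** Let $X$ and $Q$ be the spans of the vectors to which $G$ and $G^T$, respectively, have been applied. Process these queries one at a time. Stop the algorithm when it submits an input of $G$, or its final output, whose addition to $X$ would make $\|P_X\theta\|>m^{-3/8}$. That vector is added to $\mathcal K_0$, but it is not answered and is not added to $X$.

Let $E$ be the event that the algorithm is stopped. It contains the event of Proposition 6, and $\Omega^2\ge m^{-3/4}$ on $E$. All spaces are now evaluated at the stop. Let $\mathcal F$ be generated by the $U_j$, the algorithm's randomness and the answers received.

Put $\Pi=I-P_Q$, $\omega=\|P_X\theta\|\le m^{-3/8}$, and

$$\zeta=P_QG\theta,\qquad\xi=\Pi GP_X\theta/\omega,$$

with $\xi=0$ if $\omega=0$. These are $\mathcal F$-measurable. Under $\mathbb P_0$, the unobserved block $\Pi G(I-P_X)$ is still standard Gaussian given $\mathcal F$. So, conditionally on $\mathcal F$,

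$$G\theta\ \sim\ \zeta+\omega\xi+\sqrt{1-\omega^2}\,\Pi g .$$

For $0\le\eta<1$, let $\mathcal M_\eta(\cdot,b)$ be the density of $\eta b+\sqrt{1-\eta^2}\,g$ with respect to the standard Gaussian law. This is the Mehler kernel. The true law has density $\mathbb E_b\mathcal M_\chi(G\theta,b)$ with respect to $\mathbb P_0$. The kernel factorizes over orthogonal subspaces and has the semigroup property. The likelihood ratio on $\mathcal F$ is therefore

$$L=\mathbb E_b\big[\mathcal M_\chi(\zeta,P_Qb)\,\mathcal M_\eta(\xi,\Pi b)\big],\qquad\eta=\chi\omega .$$

We bound the two factors. The inequality $-\|x\|^2/(2\nu^2)\le-\langle\zeta,x\rangle+\nu^2\|\zeta\|^2/2$, applied to $x=\zeta-\chi P_Qb$, gives

$$\mathcal M_\chi(\zeta,P_Qb)\le\nu^{-K}\exp\big(\chi\langle\zeta,b\rangle-\chi^2\|\zeta\|^2/2\big).$$

Put $\tilde\eta=\eta^2/(1-\eta^2)\le2m^{-3/4}$. Since $\|\Pi b\|^2=p-\|P_Qb\|^2$ and $-\log(1-\eta^2)\le\tilde\eta$,

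$$\mathcal M_\eta(\xi,\Pi b)\le\exp\Big(\frac{\eta\langle\xi,b\rangle}{1-\eta^2}-\frac{\tilde\eta}2\|\xi\|^2+\frac{\tilde\eta}2\|P_Qb\|^2\Big).$$

Let $g_Q$ be a standard Gaussian vector in $Q$. We write

$$e^{\tilde\eta\|P_Qb\|^2/2}=\mathbb E_{g_Q}\,e^{\sqrt{\tilde\eta}\langle g_Q,b\rangle}$$

and use $\mathbb E_be^{\langle x,b\rangle}\le e^{\|x\|^2/2}$. Since $\xi\perp Q$, this yields

$$L\le\nu^{-K}e^{\tilde\eta^2\|\xi\|^2/2-\chi^2\|\zeta\|^2/2}\ \mathbb E_{g_Q}\,e^{\|\chi\zeta+\sqrt{\tilde\eta}\,g_Q\|^2/2}\le(2/\nu)^K\exp\big(\tilde\eta\|\zeta\|^2+\tilde\eta^2\|\xi\|^2/2\big).$$

**Stage 3: conclusion.** Consider the $\mathcal F$-measurable event

$$E'=\{\|\xi\|\le2\sqrt p,\ \ \|\zeta\|\le2\sqrt p\,\Omega\}.$$

Since $G^TQ\subset\mathcal K_0$, we have $\zeta=P_QGP_{\mathcal K_0}\theta$. So $E'$ holds whenever $\|G\|\le2\sqrt p$, which has probability $1-o(1)$ under the true law.

Recall that $p=m^{3/2}$. On $E'$, for large $K$,

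$$L\le(2/\nu)^K\exp(8m^{3/4}\Omega^2+8)\le e^8(2/\nu)^Ke^{m\Omega^2/8}.$$

Using $\Omega^2\ge m^{-3/4}$ on $E$, and then (14), we obtain

$$\mathbb P(E\cap E')\le e^8(2/\nu)^K\,e^{-m^{1/4}/8}\ \mathbb E_0e^{m\Omega^2/4}\le e^8(2K^{15})^K\,2^{K^2}e^{-K^5/8}.$$

This tends to 0, which proves the proposition. □

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.*, 22, 2021.

[2] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[4] S. S. Chen, D. L. Donoho and M. A. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20, 1998.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.

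[6] C. Dossal, M. Kachour, J. Fadili, G. Peyré and C. Chesneau. The degrees of freedom of the Lasso for general design matrix. *Statistica Sinica*, 23, 2013.

[7] M. Elad. Why simple shrinkage is still relevant for redundant representations? *IEEE Trans. Inform. Theory*, 52, 2006.

[8] A. Jambulapati, V. Reis and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434.

[9] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[10] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[11] J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.*, 27, 2017.

[12] F. Malgouyres and T. Zeng. A predual proximal point algorithm solving a non negative basis pursuit denoising model. Preprint, 2007; *Int. J. Comput. Vis.*, 83, 2009.

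[13] V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. arXiv:1512.08602.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[15] J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.*, 13, 2019.

[16] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

[18] S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

[19] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46, 2017.

[20] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20, 2010.

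[21] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[22] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[23] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

[24] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 40, 2012.

[25] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[26] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

[27] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021.
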